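# The Limits of Random-Walk Chain Sampling in Kidney Exchange Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ding, Ge, He, and Ryan (2018) propose clearing a kidney exchange with an integer program whose chain variables are sampled random walks, and they use it as a proxy for the optimum. We determine what such sampling achieves in their random graph model, without reneging. There are $h$ highly sensitized pairs with compatibility probability $p$, $t$ altruistic donors, and $N$ walks drawn independently among these pairs. Suppose $p\to0$, $N\to\infty$, $ph\ge\log^{41}(1/p)$, and $t\log(Nh)=O(1/p)$. With high probability, the best packing of sampled chains leaves $(x+o(1))/p$ of these pairs unmatched, where $\mathrm{Li}_2(e^{-x})=\min\{p\log N,\pi^2/6\}$. Thus $\exp((\pi^2/6+o(1))/p)$ walks are necessary and sufficient to match them all. Two- and three-way cycles do not change this if $h=o(p^{-3/2})$ and there are $o(1/p)$ low-sensitization pairs. In this regime, running one walk per donor in succession beats the integer program once $t\ge(1+\epsilon)\log N$. We also give nonasymptotic lower bounds.

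**Keywords:** kidney exchange • random graph • long chains • column sampling • large deviations

## 1. Introduction

A kidney exchange finds transplants for patients whose own donors are incompatible with them. Highly sensitized patients rarely lie on short cycles, so they depend on chains started by nondirected donors (NDDs); see Ashlagi et al. (2012). The number of possible chains is exponential, and a clearing algorithm that lists chains must decide which ones to consider.

Ding et al. (2018) grow chains by random walk. Their two-phase procedure runs one walk from each NDD in turn and then packs cycles. To improve on it, they build a hybrid algorithm, which samples up to 100,000 walks and lets an integer linear program (ILP) choose among these walks and all short cycles. They expect the hybrid to be close to optimal and use it as a benchmark. We ask how far sampling and optimization can improve on the plain random walk.

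The behavior of one walk is well understood. Ding et al. (2018) give the exact distribution of its length, averaged over the graph. For undirected graphs, Tishby et al. (2016) approximate the averaged distribution with a dilogarithm and use it to predict the longest of several independent realizations. In dynamic pools, better chain selection removes a logarithmic factor from the waiting time under greedy chains (Anderson et al. 2017, Blum and Mansour 2020). Akchen and Mišić (2020) give guarantees for linear programs with sampled columns, and Montanari and Zecchina (2001) study random restarts for vertex cover by methods of statistical physics.

These results leave two difficulties. First, the ILP can combine walks, so its value is not determined by the longest one. Second, all walks run on the *same* graph. The averaged probability of a very long walk is tiny, and it could come almost entirely from rare graphs. To our knowledge, its value on a typical graph has not been determined before.

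We address the first difficulty with a nonasymptotic lower bound (Theorem 1). Independent long walks almost always intersect, so the ILP gets little from any NDD but one. We address the second by showing that a typical graph has the averaged exponent (Theorem 2). When $ph\ge\log^{41}(1/p)$, this holds even for walks that visit every node.

Together, these results give the sharp formula in the abstract, under the conditions stated there (Theorem 3). When $\log N=o(1/p)$, the formula says that $N$ sampled walks are worth about $\log N$ NDDs. We also exhibit sparse pools with the patient mix of Ding et al. in which the hybrid, given polynomially many walks, leaves at least 26% of highly sensitized patients unmatched. The optimum there leaves a vanishing fraction (Corollary 2).

Section 2 sets out the model. Sections 3 and 4 treat the two difficulties, and Section 5 combines them. Section 6 compares our bounds with published simulations, and Section 7 lists open questions. The longest proof is in the appendix.

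## 2. Analytical Framework

### 2.1. Random Graph Model

The graph $G$ has a set $V$ of $h$ high-sensitization nodes ($H$-nodes), $\ell$ low-sensitization nodes ($L$-nodes), and $t\ge1$ NDDs. Each arc into an $H$-node is present independently with probability $p=1-q$. Arcs into $L$-nodes play no role in our bounds, and donors do not renege. The *row* $\Gamma(u)$ is the set of out-neighbors of $u$ in $V$.

Logarithms are natural, and $K=\log(1/p)$. Limits are taken as $p\to0$, and "w.h.p." means with probability tending to 1. The letter $C$ denotes absolute constants that may change from line to line.

A *walk* starts at an NDD and repeatedly moves to a uniformly random unvisited node in its current row, until there is none. Fix an NDD $o$. A *sequence* of length $a$ is a list $\sigma=(\sigma_0,\dots,\sigma_a)$ consisting of $\sigma_0=o$ and $a$ distinct $H$-nodes. Put
$$A_j=V\setminus\{\sigma_1,\dots,\sigma_j\},\qquad d_j=\big|(\Gamma(\sigma_j)\cup\{\sigma_{j+1}\})\cap A_j\big|,\qquad w(\sigma)=\prod_{j<a}\frac1{d_j}.$$
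A *gap* is a consecutive pair that is not an arc, and a *chain* is a sequence without gaps. For a chain, $w(\sigma)$ is the probability, given $G$, that the walk begins with $\sigma$.

Let $W_k$ be the total weight of the chains of length $h-k$. This is the probability, given $G$, that the walk leaves at most $k$ $H$-nodes. Rows are independent, so
$$\mathbb E\big[w(\sigma)\mathbf 1\{\sigma\text{ is a chain}\}\big]=\prod_{i=h-a+1}^h\frac{1-q^i}{i}.\tag{1}$$
Summing over $\sigma$ recovers the one-donor formula of Ding et al. (2018, Theorem 1):
$$\mathbb E W_k=e^{-\Lambda_k},\qquad \Lambda_k=-\sum_{i=k+1}^h\log(1-q^i).\tag{2}$$

Define
$$\Phi(x)=\mathrm{Li}_2(e^{-x})=\sum_{j\ge1}\frac{e^{-jx}}{j^2}=-\int_x^\infty\log(1-e^{-y})\,dy.$$
Then $\Phi(0)=\pi^2/6$, and $e^x\Phi(x)$ decreases to 1. With $\beta=-\log q$, comparison with the integral gives $\Phi(\beta(k+1))-\Phi(\beta(h+1))\le\beta\Lambda_k\le\Phi(\beta k)$. Hence
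$$\Lambda_k=(1+o(1))\,\Phi(pk)/p\qquad\text{uniformly for }pk\le2K,\ ph\ge3K.\tag{3}$$

### 2.2. The Hybrid Algorithm

The hybrid draws $N$ walks, independently given $G$. Their starting NDDs are fixed in advance in any way. Every prefix of a sampled walk is a candidate chain. Let $Z^0$ be the smallest number of $H$-nodes left unmatched by node-disjoint candidate chains. Let $Z\le Z^0$ be the same minimum when all cycles of length at most three may also be used.

Ding et al. do not specify their sampler in full. We use the walks of their Phase 1, which stay among the $H$-nodes. Admitting prefixes only strengthens our lower bounds, and our upper bounds use a single complete walk.

## 3. Analysis of the Integer Program

Fix $\delta\in(0,1)$ and set
$$B=t\log(1+Nh)+\log(1/\delta).$$
A *selection* assigns to each NDD either nothing, or the index of one of its walks and a length. There are at most $(1+Nh)^t=\delta e^B$ selections. A selection is *feasible* if the specified prefixes exist and are disjoint. Write its lengths as $a_1\ge a_2\ge\cdots$, and put $a=\sum_ja_j$, $b=a-a_1$, and $y=h-a$.

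**Lemma 1.** *With probability at least $1-\delta$, every feasible selection satisfies $ab\le2hB$ and $(1-a_1/h)^b\ge e^{-B}$.*

**Proof.** Fix a selection. Disjoint sequences involve different rows, so the probability that the walks begin with given disjoint sequences is a product of terms (1). Let $s_j=a_1+\dots+a_j$, and let $(h)_a$ denote the falling factorial. The selection is feasible with probability at most
$$\frac{(h)_a}{\prod_j(h)_{a_j}}=\prod_j\frac{(h-s_{j-1})_{a_j}}{(h)_{a_j}}\le\prod_j\Big(1-\frac{s_{j-1}}h\Big)^{a_j}.$$
This is at most $(1-a_1/h)^b$. It is also at most $e^{-ab/(2h)}$, because $\sum_ja_js_{j-1}=(a^2-\sum_ja_j^2)/2\ge ab/2$. A selection that violates either inequality is therefore feasible with probability at most $e^{-B}$. A union bound finishes the proof. □

Next we bound the contribution of cycles. For $\gamma\ge1$, let
$$\mu(y)=(py)^2/2+(py)^3/3,\qquad f_\gamma(y)=y-3(e^\gamma-1)\mu(y).$$

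**Lemma 2.** *With probability at least $1-\delta$, every feasible selection, completed by any disjoint cycles of length at most three, leaves at least $f_\gamma(y)-3B/\gamma-2\ell$ unmatched $H$-nodes.*

**Proof.** Fix a selection and condition on its prefixes. The rows of the $y$ uncovered $H$-nodes keep their original law. Let $\nu$ be the largest number of disjoint short cycles among these nodes. Counting families of $u$ disjoint cycles gives $\mathbb E\binom\nu u\le\mu(y)^u/u!$, so $\mathbb Ee^{\gamma\nu}\le\exp((e^\gamma-1)\mu(y))$.

Thus $\nu\le B/\gamma+(e^\gamma-1)\mu(y)$ except with probability $e^{-B}$, and a union bound covers all selections. These cycles match at most $3\nu$ nodes. Cycles through $L$-nodes match at most $2\ell$ further $H$-nodes. □

**Theorem 1.** *Let $0\le k<h$. With probability at least $1-Ne^{-\Lambda_k}-2\delta$, both of the following hold:*

(a) $Z^0\ge k-\dfrac{2hB}{h-k}$;

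(b) *if $6p^2h(1+ph)\le1$, then* $Z\ge k-2\ell-\dfrac{5hB}{h-k}-2(1+pk)^3$.

*Moreover, when $t=1$,*
$$\mathbb EZ^0\ge\sum_{k=0}^{h-1}\big(1-e^{-\Lambda_k}\big)^N.\tag{4}$$

**Proof.** By (2), every sampled walk leaves more than $k$ nodes, except with probability $Ne^{-\Lambda_k}$. Every feasible selection then has $y+b>k$. If $y<k$, then $a>h-k$, and Lemma 1 gives $b\le2hB/(h-k)$. This proves (a).

For (b), let $y_0$ be the bound in (a). We may assume $y_0\ge0$. The hypothesis makes $f_1$ increasing on $[0,h]$, so
$$f_1(y)\ge f_1(y_0)\ge y_0-6\mu(k)\ge y_0-2(1+pk)^3.$$
Now apply Lemma 2 with $\gamma=1$.

When $t=1$, we have $\Pr(Z^0>k)=\mathbb E(1-W_k)^N$. Jensen's inequality and summation over $k$ give (4). □

## 4. Analysis of Long Walks on a Typical Graph

Theorem 1 uses only the mean of $W_k$. The next theorem shows that the mean has the right exponent.

**Theorem 2.** *Suppose that $\Lambda_k\to\infty$ and that either* (a) *$pk\to\infty$ or* (b) *$ph\ge K^{41}$. Then $(\log W_k)/\Lambda_k\to-1$ in probability.*

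For (a), we guide the walk away from dead ends and measure the likelihood cost of doing so. We analyze the guided walk by depth-first search, a standard tool for long paths (Ajtai et al. 1981, Krivelevich and Sudakov 2013).

**Lemma 3.** *Let $pk\to\infty$. In a random digraph with arc probability $p$ on $i+1$ nodes, the probability that at least $k/2$ nodes are unreachable from a given node is at most $(1+o(1))q^i$, uniformly in $i\ge k/2$.*

**Proof.** Let $\theta=e\,pi\,e^{-pi/4}=o(1)$, and suppose exactly $j$ other nodes are reachable. The case $j=0$ has probability $q^i$. For $1\le j\le i/2$, Cayley's formula bounds the probability by
$$\binom ij(j+1)^{j-1}p^jq^{(j+1)(i-j)}\le q^i\big(e\,pi\,q^{i-j-1}\big)^j\le q^i\theta^j.$$
For $j>i/2$, put $u=i-j\ge k/2\ge1/p$. The probability is at most
$$\binom iuq^{i+j(u-1)}\le q^i(ei/u)^ue^{-piu/4}\le q^i\theta^u.$$
Summing over $j$ proves the lemma. □

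**Proof of Theorem 2.** Write $\Lambda=\Lambda_k$. Markov's inequality gives $W_k\le e^{-(1-\epsilon)\Lambda}$ w.h.p. for each $\epsilon>0$, so only the lower bound is at issue. By passing to subsequences, case (b) reduces to case (a) and the case of bounded $pk$. In the latter, $\Lambda=\Theta(1/p)$ by (3), and Proposition A in the appendix applies.

Assume now that $x=pk\to\infty$. Put $s=\lceil x\Lambda\rceil$ and $k'=k-2s$. Since $\Lambda\le2e^{-x}/p$, we have $ps\to0$ and
$$\sum_{i=k'+1}^hq^i\le\Lambda+2sq^{k'}=(1+o(1))\Lambda.\tag{5}$$

*The guided walk.* Call $v\in A$ *live in $A$* if it reaches more than $s$ nodes of $G[A]$, counting itself, and *dead* otherwise. Give each node an independent uniformly random ordering of $V$, its *list*. The guided walk moves to the first out-neighbor on the current list that is live in the unvisited set.

Let $d_j^+$ be the number of such out-neighbors at step $j$. Set $X=\sum_{j<h-k}\log(d_j/d_j^+)$, with $X=\infty$ if the guided walk stops before making $h-k$ steps. Given $G$, it follows each chain available to it with probability $w(\sigma)e^X$. Therefore
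$$W_k\ge\mathbb E[e^{-X}\mid G].\tag{6}$$

*The search.* Run depth-first search from $o$ with the same lists. Call an $H$-node *fresh* until it is pushed onto the stack. The top node pushes its first fresh out-neighbor, or is popped if it has none. Stop when $k'$ fresh nodes remain or the stack is empty.

Let $v_i$ be the node whose push leaves $i$ fresh nodes, with $v_h=o$. Let $F_i$ and $P_i$ be the fresh and popped sets at that moment. Quantities indexed by a value of $i$ that is never reached count as zero. Given the history up to this push, the rows of $F_i\cup\{v_i\}$ have their original law.

If $v_i$ is ever popped, more than $k'$ nodes are unreachable from it within $F_i\cup\{v_i\}$. By Lemma 3, this has probability at most $(1+o(1))q^i$. Hence $\mathbb E|P_i|\le2q^i/p$, and by (5) the expected number of pops is $o(s)$. So the event $\mathcal E$ that $o$ is not popped and at most $s$ nodes are popped holds w.h.p.

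On $\mathcal E$, the final stack $\sigma$ has length at least $h-k+s$. Thus $\sigma_{j+1}$ is live in $A_j$ for each $j<h-k$. Just before $\sigma_{j+1}$ is pushed, $A_j$ consists of fresh and popped nodes, and no popped node has an arc to a fresh one. All popped nodes are therefore dead in $A_j$. Every out-neighbor in $A_j$ that precedes $\sigma_{j+1}$ on the list of $\sigma_j$ has been popped. So the guided walk follows $\sigma$ for $h-k$ steps.

*The cost.* Let $D_i$ be the set of nodes dead in $F_i$. Define
$$a_i=|\Gamma(v_i)\cap(F_i\setminus D_i)|,\qquad b_i=|\Gamma(v_i)\cap(D_i\cup P_i)|.$$
If $\sigma_j=v_i$, then $A_j=F_i\cup P_i$, and a node live in $F_i$ is live in $A_j$. So on $\mathcal E$,
$$X\le\sum_{i>k'}\frac{b_i}{\max\{a_i,1\}}.$$

Lemma 3 gives $\mathbb E|D_i|\le(1+o(1))iq^i$. Suppose $|D_i|>i/\sqrt x$. By taking a union of sets reached from dead nodes, we obtain a set of size between $i/\sqrt x$ and $i/2$ with no arc to the rest of $F_i$. Given the history, this has probability at most $2^i\exp(-pi^2/(2\sqrt x))\le e^{-i}$.

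Given the history and $G[F_i]$, the variables $a_i$ and $b_i$ are independent binomials. If $|D_i|\le i/\sqrt x$, the conditional mean of $1/\max\{a_i,1\}$ is $(1+o(1))/(pi)$. Consequently, uniformly in $i>k'$,
$$\mathbb E\frac{b_i}{\max\{a_i,1\}}\le(1+o(1))\frac{\mathbb E|D_i|+\mathbb E|P_i|}{i}+p\,(i+\mathbb E|P_i|)e^{-i}\le(1+o(1))q^i.$$
By (5), $\mathbb E[X;\mathcal E]\le(1+o(1))\Lambda$.

On the other hand, (2) and (6) give $\Pr(X<(1-\eta)\Lambda)\le e^{-\eta\Lambda}\to0$ for each $\eta>0$. Since $X\ge0$, these two bounds force $X/\Lambda\to1$ in probability. Hence w.h.p. $G$ satisfies $\Pr(X\le(1+\epsilon)\Lambda\mid G)\ge1/2$, and (6) yields $W_k\ge\frac12e^{-(1+\epsilon)\Lambda}$. □

## 5. Sampled Chains vs. Successive Chains

We can now determine the performance of the hybrid. Define $x_N\ge0$ by
$$\Phi(x_N)=\min\{p\log N,\ \pi^2/6\}.$$

**Theorem 3.** *Suppose $N\to\infty$, $ph\ge K^{41}$, and $t\log(Nh)=O(1/p)$. Then*
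$$pZ^0-x_N\to0\quad\text{in probability},$$
*and $Z^0=0$ w.h.p. if $\liminf p\log N>\pi^2/6$. Both conclusions hold for $Z$ if, in addition, $h=o(p^{-3/2})$ and $\ell=o(1/p)$.*

**Proof.** Fix $\epsilon\in(0,1)$ and note that $x_N\le K+1$.

*Upper bound.* Take $k=\lceil(x_N+\epsilon)/p\rceil$. By (3), $\Lambda_k\to\infty$ and $\Lambda_k\le(e^{-\epsilon}+o(1))\log N$. By Theorem 2, there is a constant $c<1$ such that any given NDD has $W_k\ge N^{-c}$ w.h.p. By Markov's inequality, w.h.p. at least $N/2$ walks start from such NDDs. The conditional probability that all of them leave more than $k$ nodes is at most $\exp(-N^{1-c}/2)\to0$. If $\liminf p\log N>\pi^2/6$, the same argument works with $k=0$.

*Lower bound.* We may assume $x_N>\epsilon$. Take $k=\lfloor(x_N-\epsilon)/p\rfloor$ and $\delta=p$, so that $B=O(1/p)$. Now $\Lambda_k\ge(e^\epsilon-o(1))\log N$, so w.h.p. every feasible selection has $y+b>k$.

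If $y<k$, then $a\ge h/2$, and Lemma 1 gives $b\le4B$. Thus $h-a_1=y+b=O(K/p)=o(h)$. The second inequality of Lemma 1 then gives
$$b\le\frac{B}{\log(h/(h-a_1))}=o(1/p).$$
Hence $Z^0\ge k-o(1/p)$.

For $Z$, let $\gamma\to\infty$ so slowly that $e^\gamma\le K$ and $e^\gamma p^2h(1+ph)\to0$. Then $f_\gamma$ is increasing on $[0,h]$. Lemma 2 gives
$$Z\ge k-o(1/p)-3K\mu(k)-3B/\gamma-2\ell=k-o(1/p).\qquad□$$

In this regime the optimum leaves no $H$-node unmatched w.h.p., since $W_0>0$ by Theorem 2. The whole loss is therefore due to sampling. When $p\log N\to0$,
$$x_N=\log\frac1{p\log N}+o(1).\tag{7}$$
So polynomially many walks in $1/p$ leave $(1-o(1))K/p$ nodes, the same to first order as one walk.

Let $Y_{h,t}$ be the number of $H$-nodes left by Phase 1 of Ding et al., in which the $t$ walks run in succession and each avoids the earlier ones.

**Corollary 1.** *Under the hypotheses of Theorem 3, suppose also that $t\to\infty$. Then*
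$$p\,(Z^0-Y_{h,t})-\log\frac t{\log N}\to0\quad\text{in probability}.$$
*The same holds for $Z$ under the additional hypotheses of that theorem.*

**Proof.** The hypotheses imply $tp\to0$ and $p\log N\to0$. We have $Y_{h,t}\le k$ exactly when a sum of independent geometric variables, with means $q^i/(1-q^i)$ for $k<i\le h$, is less than $t$ (Ding et al. 2018, Section 3). For $pk=\log(1/(tp))\pm\epsilon+o(1)$, this sum has mean and variance $(1+o(1))te^{\mp\epsilon}$. By Chebyshev's inequality, $pY_{h,t}-\log(1/(tp))\to0$ in probability. Now apply Theorem 3 and (7). □

For example, take $\ell=0$, $h\sim p^{-5/4}$, $N\sim p^{-10}$, and $t\sim1/(pK)$. The hybrid leaves $(1+o(1))K/p$ nodes, whereas Phase 1 alone leaves $(1+o(1))(\log K)/p$. The hybrid is worse by an unbounded factor than the procedure it was meant to improve. Ding et al. (2018, Corollary 3) show that an ILP dominates their procedure if its candidates include the successive walks of Phase 1. Polynomially many independent walks cannot replace that hypothesis.

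The loss can also be a constant fraction of the pool, even with many $L$-nodes.

**Corollary 2.** *Fix $t$ and $\lambda<1/3$. Suppose $\ell/(h+\ell)\to\lambda$, $ph\to\infty$, $ph\le K/2$, and $\log N\le p^{-1/3}$. Then w.h.p.*
$$Z\ge\Big(\frac{1-3\lambda}{1-\lambda}-o(1)\Big)h,$$
*although some single chain leaves only $o(h)$ $H$-nodes.*

**Proof.** Fix $\epsilon\in(0,1)$ and let $k=\lfloor(1-\epsilon)h\rfloor$. For small $p$, we have $\Lambda_k\ge\epsilon hq^h\ge\epsilon p^{-1/2}$, so $Ne^{-\Lambda_k}\to0$. With $\delta=p$ we have $B=o(h)$, and Theorem 1(b) gives $Z\ge(1-\epsilon)h-2\ell-o(h)$. Theorem 2(a) gives $W_k>0$ w.h.p. Let $\epsilon\to0$ in the first conclusion and $\epsilon\to1$ in the second. □

For $\lambda=0.27$, the value used by Ding et al., the fraction exceeds 0.26.

## 6. Numerical Comparison

Table 3 of Ding et al. (2018) reports on the hybrid with $p=0.05$, no $L$-nodes, and no cycles. For $h=300$, $t=1$, and $N=10^5$, the terms of (4) are close to 1 for $k\le8$ and negligible for $k\ge16$. The remaining terms are as follows.

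| $k$ | 9 | 10 | 11 | 12 | 13 | 14 | 15 |
|---|---|---|---|---|---|---|---|
| $\Lambda_k$ | 14.61 | 13.70 | 12.86 | 12.08 | 11.36 | 10.69 | 10.07 |
| $(1-e^{-\Lambda_k})^N$ | 0.96 | 0.89 | 0.77 | 0.57 | 0.31 | 0.10 | 0.01 |

The bound is about 12.6, and their simulated average over 100 graphs is 12.39. This suggests that the reported loss reflects the sample size rather than a shortage of long chains. Since $\Lambda_0\approx29.66$, even odds of matching everyone would require more than $3\times10^{12}$ walks.

Their one-donor averages for smaller pools lie between 16.38 and 20.40, above our bound. All of these sizes are far from the regime of Theorem 3, so the agreement at $h=300$ is only an observation.

## 7. Directions for Future Work

We have not optimized the exponent 41. It is natural to ask whether the constant $\pi^2/6$ persists down to $ph=(1+\epsilon)\log h$, where spanning chains already exist (Frieze 1988).

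Our bounds concern independent walks among $H$-nodes. They do not cover column generation guided by dual prices, walks that pass through $L$-nodes, or programs that splice pieces of different walks. Corollary 1 suggests a simple change, which is to sample complete runs of Phase 1 so that the candidates come in disjoint families. The exact performance of that variant remains open.

## Appendix. Nearly Spanning Walks

**Proposition A.** *If $ph\ge K^{41}$ and $pk\le2K$, then w.h.p. $W_k\ge\exp(-\Lambda_k-o(1/p))$.*

It suffices to treat $h=\lceil K^{41}/p\rceil$. In a larger pool, the walk w.h.p. reaches a residual graph of this size, which has the original law and a smaller $\Lambda_k$. So w.h.p. $G$ is such that, with conditional probability at least $1/2$, the walk reaches a residual graph satisfying the bound. This costs only a factor of 2.

Set
$$m=\lceil2K/p\rceil,\qquad n_0=\lceil K^8/p\rceil,\qquad n=h-n_0,\qquad g=\lfloor K^{-7/2}/p\rfloor.$$
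We run the walk for $n_0$ steps and find, in the residual graph, sequences with few gaps and large total weight. We then close their gaps using the first $n_0$ nodes.

### A.1. Sequences with Few Gaps

Condition on the walk beginning with a given sequence. The rows remain independent. If the walk moved from $u$ to $z$ with unvisited set $A$, the law of $\Gamma(u)$ is reweighted by $\mathbf 1\{z\in\Gamma(u)\}/|\Gamma(u)\cap A|$.

Given the other entries of this row, a node $y\notin\{u,z\}$ is present with probability $p$ if $y\notin A$. If $y\in A$, the probability is $pd/(d+q)$, where $d=|(\Gamma(u)\cap A)\setminus\{y\}|\ge1$. This gives two facts.

**(R1)** Every entry other than $z$ has conditional probability in $[p/2,p]$. So the row can be coupled to contain an independent sample of density $p/2$. Apart from $z$, it can also be coupled to lie inside one of density $p$. This remains true after conditioning on some entries.

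**(R2)** If $|A|\ge m$, each entry is present with probability at least $(1-C/K)p$. Indeed, (R1) gives $\mathbb E[1/(d+1)]\le C/(pm)$.

The next proof uses the planting method of Achlioptas and Coja-Oghlan (2008). The idea of drawing a second solution and bounding its overlap with the planted one follows Mossel et al. (2022).

**Lemma A1.** *Consider a pool with one NDD and $n$ $H$-nodes, and put $\overline W=\prod_{i=k+1}^n(1-q^i)$. Call a sequence of length $n-k$ good if it has at most $g$ gaps and $\sum_j1/d_j\le2m$. W.h.p., the good sequences have total weight at least $p\overline W/2$.*

**Proof.** *Step 1: Planting.* Run the walk for $n-k$ steps. Whenever the current row misses the unvisited set, redraw its entries in that set, conditioned on at least one being present. This produces a graph $G^*\supseteq G$ and a chain $\sigma$ in $G^*$.

The pair $(G^*,\sigma)$ has the law of the graph and the walk conditioned on making $n-k$ steps. So $G^*$ has density $W^*/\overline W$ relative to the original law, where $W^*=W_k(G^*)$. Given $G^*$, the chain $\sigma$ is drawn in proportion to its weight. In particular,
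$$\Pr(W^*<p\overline W)\le p.\tag{8}$$

Let $S$ consist of $\sigma_{n-m}$ and the $m$ nodes of $A_{n-m}$. Except with probability $\sum_{i>m}q^i\le p$, every added arc has both ends in $S$.

Along $\sigma$ in $G^*$, we have
$$\mathbb E\sum_j1/d_j\le\sum_{i\le n}\min\{1,C/(pi)\}=O((\log K)/p)=o(m).$$
So w.h.p. the chains of $G^*$ with $\sum_j1/d_j>m-1$ have total weight at most $W^*/4$.

*Step 2: A second walk.* Condition on $\sigma$ only, and run a new walk $\tau$ on $G^*$. It reads each row at most once, so (R1) applies at every step, and (R2) applies at every step from outside $S$. Let $U_i$ be its unvisited set when $i$ nodes remain. Events involving $U_i$ include the requirement that $\tau$ gets that far.

Consider a step from outside $S$ with $l>m$ nodes remaining. By Jensen's inequality, each unvisited node is chosen with probability at least
$$\frac{(1-C/K)p}{2+pl}\ge\frac\eta l,\qquad\text{where }\eta=1-O(1/K).$$
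At most $m+1$ steps start in $S$. So for $i\ge m$, the sum of $1/l$ over the other steps taken before $U_i$ is reached is at least $\log\frac{n+1}{i+1}-1$.

For a fixed set $T$, the indicator that $\tau$ is still running and has avoided $T$, multiplied by $\exp(\eta|T|\sum1/l)$ over those steps, is a supermartingale. Since $(n/m)^{1-\eta}=O(1)$, we obtain
$$\Pr(T\subseteq U_i)\le(Ci/n)^{|T|}\qquad(m\le i\le n).\tag{9}$$

Put $\rho=\sqrt{m/n}=O(K^{-20})$ and $M=\lceil\sqrt{mn}\rceil$. On the event that $\tau$ reaches $U_m$, let $X$ be the largest of the following three numbers:

- $X_1$, the number of steps from $S$ to $S$ taken with more than $M$ nodes remaining;
- $X_2=|S\cap U_M|$;
- $X_3$, the largest number of node-disjoint arcs of $\sigma$ inside $U_m$.

By (R1), a step with $l>M$ nodes remaining enters $S$ with probability at most $2(1+p|S|)/(pl)\le C\rho$. We use this bound for $X_1$, and (9) for $X_2$ and $X_3$. For $j\ge1$, this gives
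$$\Pr(X\ge j)\le2\binom{m+1}j(C\rho)^j+\binom nj(C\rho^2)^{2j}\le(C\rho m/j)^j.\tag{10}$$

*Step 3: Survival of the second walk.* Condition on $\tau$ up to $U_m$, with $X=j\ge1$. Note that $j\le m+1$. Call a later step *protected* if the current node has a successor in $\sigma$ that is still unvisited. There are at most $2X_3+1\le3j$ protected steps.

By (R1), an unprotected step with $l$ nodes remaining succeeds with probability at most $1-q^l$. So the survival indicator, divided by the product of $1-q^l$ over the unprotected steps, is a supermartingale.

For $l\le m$, we have $1/(1-q^l)\le1+1/(pl)\le2m/l$. The product of these factors over at most $3j$ distinct values of $l$ is at most $(4m)^{3j}/(3j)!\le(4m/j)^{3j}$. Hence $\tau$ reaches $U_k$ with conditional probability at most
$$(4m/j)^{3j}\prod_{l=k+1}^m(1-q^l)\le2\overline W(4m/j)^{3j}.$$
By (10), the chains of length $n-k$ in $G^*$ with $X>g/2$ have expected total weight at most
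$$2\overline W\sum_{j>g/2}\big(C\rho\,m^4/j^4\big)^j\le2\overline W\sum_{j>g/2}(C/K^2)^j=o(p\overline W).$$
So their total weight is at most $p\overline W/4$ w.h.p.

*Step 4: Removing the added arcs.* Discard these chains and those identified at the end of Step 1. By (8), the remaining weight is w.h.p. at least $p\overline W/2$.

Each remaining chain has at most $X_1+X_2\le g$ steps inside $S$, and hence at most $g$ gaps in $G$. Passing from $G^*$ to $G$ can only decrease the numbers $d_j$, and it changes at most $m+1$ of them. So each such sequence is good in $G$, and its weight does not decrease. □

### A.2. Closing the Gaps

Put $s=\lceil K^4/p\rceil$, $\kappa=2\lceil\log_2s\rceil+3$, and $p'=p/(4K^2)$. Note that $\kappa$ is odd and $\kappa=O(K)$. The next lemma uses a halving argument familiar from the embedding of spanning structures (see Montgomery 2019).

**Lemma A2.** *Take $\kappa$ layers of $s$ points each, and at most $s/5$ source-sink pairs. Arcs from sources to the first layer, from each layer to the next, and from the last layer to sinks appear independently with probability $p'$. With probability $1-e^{-\Omega(K^2)}$, all pairs can be joined by paths that are disjoint within the layers.*

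**Proof.** Except with probability $\kappa4^se^{-p's^2/25}$, any two sets of size at least $s/5$ in consecutive layers are joined by an arc. Route the pairs one at a time through unused points. Each layer always has at least $4s/5$ unused points. So any $s/5$ points have arcs to more than $3s/5$ unused points of the next layer.

Take any set of at least $s/5$ unused points in the first layer. It reaches more than $3s/5$ unused points in the second. One of its halves reaches at least $s/5$ of these, and hence more than $3s/5$ in the third. Repeated halving produces a single point that reaches more than $3s/5$ points of the middle layer.

It follows that more than $3s/5$ unused points of the first layer have this property. The same holds for the last layer with arcs reversed. Any two such points are joined through a common middle point. The arcs of the current source and sink have not been examined, and they hit these two sets except with probability $2e^{-p's/2}$. A union bound over the pairs finishes the proof. □

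Let $\alpha$ be the first $n_0$ steps of a walk from $o$, and let $z=\alpha_{n_0}$. Let $G'$ be the residual pool on the set $V'$ of $n$ unvisited nodes, with $z$ as its NDD. Given $\alpha$, it has the original law.

Draw a good sequence $\tau$ of $G'$ in proportion to its weight. W.h.p. both $\alpha$ and $\tau$ exist. Their concatenation satisfies $w(\alpha\tau)=w(\alpha)w(\tau)$, where $w(\tau)$ is computed in $G'$.

**Lemma A3.** *W.h.p. there is a chain $\tilde\sigma$ in $G$, with the same nodes and the same last node as $\alpha\tau$, in which $O(gK^2)$ nodes have a different successor and*
$$w(\tilde\sigma)\ge e^{-o(1/p)}w(\alpha\tau).$$

**Proof.** Assume that $\tau$ has a gap, since otherwise there is nothing to prove. Let $R=\{\alpha_1,\dots,\alpha_{n_0-1}\}$, and condition on $\alpha$, $G'$, and $\tau$. By (R1), the arcs with an end in $R$ contain $\lfloor K^2\rfloor+2$ independent random arc sets of density $p'$. Each use of Lemma A2 below takes a new set. We form a cycle cover and then patch it, in the spirit of Karp (1979) and Frieze (1988).

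*Step 1: Bridging the gaps of $\tau$.* Form the layers from nodes $\alpha_j$ with $j$ even and $2\le j\le n_0/3$. By Lemma A2, we can bridge all gaps of $\tau$ through these layers. Let $Q$ be the set of bridge nodes, so $|Q|\le g\kappa\le s/5$. Removing $\alpha_j\in Q$ from $\alpha$ leaves a *hole* $(\alpha_{j-1},\alpha_{j+1})$. Different holes have different tails and different heads.

*Step 2: Filling the holes.* Choose $\kappa s$ node-disjoint arcs of $\alpha$ among the nodes $\alpha_j$ with $n_0/2<j<n_0$, and call them *links*. Write a link as $e=(e^-,e^+)$. Assign the links uniformly at random to the points of the layers.

Join $e$ to $f$ if $e^-\to f^+$ is in the current arc set. For a hole $(u,v)$, join its source to $e$ if $u\to e^+$ is in the set, and join $e$ to its sink if $e^-\to v$ is. Lemma A2 gives, for each hole, links $e_1,\dots,e_\kappa$ and arcs
$$u\to e_1^+,\quad e_1^-\to e_2^+,\quad\dots,\quad e_{\kappa-1}^-\to e_\kappa^+,\quad e_\kappa^-\to v.\tag{11}$$
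Delete these links, insert these arcs, and add an artificial arc $z\to o$. Every node of $(R\setminus Q)\cup\{o,z\}$ now has one arc in and one arc out, so we have a cycle cover of this set.

*Step 3: Counting the cycles.* The layered digraph has the same law under every assignment of links to points. If we choose the paths as a function of that digraph, the used points therefore occur along $\alpha$ in uniformly random order.

Treat the stretch from the tail of the first hole to the head of the last hole as one more link. Let $\psi$ send each used link to the next one along $\alpha$, cyclically. Let $\phi(e)$ be the first link whose head is reached from $e^-$ in the cover. Then $\phi$ is determined by $Q$ and the chosen paths, and given these, $\psi$ is a uniformly random cyclic permutation. The cycles of the cover correspond to those of $\psi\circ\phi$.

Such products have few cycles (Stanley 2011), and a direct argument is short. Reveal $\psi$ one value at a time. When $j\ge2$ values remain, the next is uniform among $j-1$ possibilities, of which at most one closes a cycle of $\psi\circ\phi$. The expected number of cycles is thus at most $2+\log(\kappa s)=O(K)$. W.h.p. there are at most $K^2$.

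*Step 4: Merging the cycles.* The longest cycle has at least $n_0/(2K^2)$ nodes, so it contains $\kappa s$ disjoint arcs with both ends in $R$. Split these into $\kappa$ consecutive groups, which serve as layers. Delete a nonartificial arc $(u,v)$ from another cycle, and perform the exchange (11) using Lemma A2.

The links $e_1,\dots,e_\kappa$ lie in cyclic order and cut the longest cycle into $\kappa$ segments. After the exchange, segment $i$ is followed by segment $i+2$ modulo $\kappa$, and one of these transitions passes through the other cycle. Since $\kappa$ is odd, the result is a single cycle. Repeat until one cycle remains. The total failure probability is at most $K^2e^{-\Omega(K^2)}$.

Delete $z\to o$ and append the bridged sequence $\tau$. This is $\tilde\sigma$. The number of changed successors is at most $(g+g\kappa+K^2)(\kappa+1)=O(gK^2)$.

*Step 5: Comparing weights.* We bound the contribution of three kinds of nodes to $\log(w(\alpha\tau)/w(\tilde\sigma))$.

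The nodes of $Q$ contribute at most $|Q|\log h=O(gK^2)$.

By (R1) and Chernoff bounds, w.h.p. every $u\in R\cup\{o\}$ has $|\Gamma(u)\cap V'|\ge ph/4$ and $|\Gamma(u)\setminus V'|\le2pn_0$. Its old denominator is at least $|\Gamma(u)\cap V'|$, and its new one is at most $|\Gamma(u)|$. Those outside $Q$ therefore contribute at most $8n_0^2/h=o(1/p)$ in total.

The denominator of $\tau_j$ rises from $d_j$ to at most $d_j+|\Gamma(\tau_j)\cap Q|$. These nodes contribute at most $\sum_{y\in Q}\Psi(y)$, where
$$\Psi(y)=\sum_j\frac{\mathbf 1\{y\in\Gamma(\tau_j)\}}{d_j}.$$
Given $\alpha$, $G'$, and $\tau$, each $\Psi(y)$ with $y\in R$ is a sum of independent $[0,1]$-valued variables, with total mean at most $2mp\le5K$. By a Chernoff bound, w.h.p. $\Psi(y)\le30K$ for all $y\in R$. This contribution is thus $O(gK^2)$.

Since $gK^2=o(1/p)$, the lemma follows. □

**Proof of Proposition A.** Call $(\alpha,\tau)$ *successful* if $G'$ satisfies the conclusion of Lemma A1 and a chain $\tilde\sigma$ as in Lemma A3 exists. W.h.p. $G$ is such that the conditional probability of success is at least $1/2$. Fix such a $G$, and fix one $\tilde\sigma$ for each successful pair.

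Since $\overline W\ge e^{-\Lambda_k}$, a successful pair is drawn with probability at most $(2/p)e^{\Lambda_k}w(\alpha\tau)$. The pair can be recovered from $\tilde\sigma$ by listing $O(gK^2)$ nodes and their original successors. So each chain arises from at most $h^{O(gK^2)}=e^{O(gK^3)}=e^{o(1/p)}$ pairs. Therefore
$$\frac12\le\frac2p\,e^{\Lambda_k}\sum_{(\alpha,\tau)\text{ successful}}w(\alpha\tau)\le e^{\Lambda_k+o(1/p)}\,W_k.\qquad□$$
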